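# Exact resampling for probabilistic reachable sets of stochastic nonlinear systems with contextual uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario theory certifies a probabilistic reachable set from independent trajectories of the true system. When the disturbance distribution depends on the state and only one-step records are available, existing methods substitute approximate trajectories. This paper shows that exact ones can be generated. Suppose that the unknown joint density of context and disturbance on a box has known positive bounds and a known Hölder bound of order $s$. We construct a simulator that reads a random, finite number of records and answers adaptively chosen interior contexts with exactly the true conditional law. Scenario bounds then hold without a model-error term. For context dimension $D\ge2$ and disturbance dimension $q$, we determine up to logarithmic factors how many records $K$ draws need with high probability. This covers every $s$ when the queried contexts have bounded conditional densities, and $s\le q$ when they are arbitrary. In the first case, $O(K)$ records suffice if $s>D+q(D-2)/(D+2)$, and polynomially more are necessary below this threshold. The number of records read has a heavy tail, whose exponent no exact simulator can improve.

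**Keywords:** probabilistic reachable sets, contextual uncertainty, scenario approach, exact simulation, sample complexity.

## 1 Introduction

A probabilistic reachable set contains the future state of a stochastic system with a prescribed probability. Finding a small one is a chance-constrained program, and the scenario approach [2, 3] is the standard way to solve it from data. Its guarantees are explicit, hold for finite samples, and make very small failure probabilities inexpensive. They rest on the premise that the scenarios are independent draws from the true distribution.

Shen, Wang, Hashimoto, Wu and Gros [1] studied systems for which this premise appears out of reach. The disturbance distribution depends on a *context*, made of the state and the environment, and the data are one-step records. Almost surely, no record was taken at the context where a sample is needed. They estimate the conditional density, resample trajectories from the estimate, and study convergence. Their finite-sample bound contains the unknown estimation error, and they identify the lack of exact samples as the obstacle to using scenario theory.

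Other methods for continuous contexts also approximate. They include local weighting [4], nearest-neighbour resampling and trajectory stitching [5, 6], nonparametric abstractions [7], and learned or bias-corrected conditional samplers [8, 9]. Some assumption is unavoidable, since informative conditional coverage is impossible for unrestricted distributions [10].

Exact simulation from an unknown law is classical in finite settings. With finitely many contexts, records can be replayed from queues [11]. A Bernoulli factory turns flips of a coin with unknown bias into a coin whose bias is a given function of it [12, 13, 14], and it can drive a rejection sampler [15]. These methods start from observations of the unknown quantity itself. Here that quantity is the value of a density at a point that is never observed.

This paper makes three contributions, for joint densities on a box with known positive bounds and a known Hölder bound.

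First, we construct a simulator whose trajectories have exactly the law of the true system (Theorem 1). Every guarantee proved for true scenarios therefore applies unchanged. With a fixed dataset the simulator may report that it has run out of records, but the probability of issuing a false certificate does not increase (Corollary 1).

Second, we prove upper and lower bounds on the data that exactness requires (Theorem 2). For context dimension at least two, they match up to logarithmic factors for diffuse contexts at every smoothness order. For arbitrary contexts they match when the smoothness order does not exceed the disturbance dimension. With diffuse contexts and smoothness above an explicit threshold, an exact transition costs only a constant number of records, with high probability.

Third, we show that the heavy tail of the data consumption cannot be removed. Regularity in the context alone does not permit exact simulation (Theorem 3).

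We borrow soft local times from [16] and randomized truncation of a telescoping series from [17]. The sign problem of that truncation is studied in [18]. Removing bias on cells finer than the sample spacing is familiar from [19]. To our knowledge, the exact simulator and the bounds on its cost are new.

## 2 Problem statement

### 2.1 System description

As in [1], consider

$$x_{k+1}=f(x_k,w_k),\qquad w_k\sim p(\cdot\mid\xi_k),\qquad \xi_k=(x_k,v_k). \tag{1}$$

The map $f$ is known and measurable. The variable $v_k$ collects inputs and environment variables, and it may be produced by a known feedback law. The context lies in $[0,1]^D$ and the disturbance in $[0,1]^q$. Put $d=D+q$.

The records $Z_j=(\xi^{(j)},w^{(j)})$, $j\ge1$, are independent with unknown density $g$, and

$$p(w\mid\xi)=\frac{g(\xi,w)}{\int g(\xi,w')\,dw'}.$$

Fix known constants $s>0$, $L>0$ and $0<g_-<1<g_+$, and put $s_0=\lceil s\rceil-1$. Let $\mathcal G$ be the set of densities on $[0,1]^d$ such that

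- $g_-\le g\le g_+$;
- the partial derivatives of orders $1,\dots,s_0$ are bounded by $L$;
- the partial derivatives of order $s_0$ are Hölder continuous with exponent $s-s_0$ and constant $L$.

**Assumption 1.** The density $g$ belongs to $\mathcal G$. Every context at which a sample is requested lies in $\Xi_0=[1/4,3/4]^D$.

### 2.2 Problem formulation

A *query rule* chooses contexts $\xi_1,\dots,\xi_K$ one at a time. Each is drawn from a law that may depend on the earlier contexts and answers. A *simulator* is a randomized procedure that reads the records in order and answers each $\xi_i$ with a disturbance $w_i$. Let $T$ be the total number of records it reads.

The simulator is **exact** if, for every $g\in\mathcal G$ and every query rule, $T<\infty$ almost surely and $(\xi_i,w_i)_{i\le K}$ has the same law as when each $w_i$ is drawn afresh from $p(\cdot\mid\xi_i)$. Running (1) with an exact simulator gives $N_r$ independent true trajectories of length $k$ after $K=kN_r$ queries.

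Fix $\varrho\ge2^D$. The queries are **diffuse** if, under the true law, each $\xi_i$ has conditional density at most $\varrho$ given the first $i-2$ query–answer pairs. The lag allows $\xi_i$ to be a function of the preceding pair. Trajectory queries are diffuse when $\xi_k=x_k$ and the initial and transition densities are at most $\varrho$.

Let $N^*_{\rm arb}(K,\tau)$ be the least $N$ for which some exact simulator satisfies

$$\Pr\{T>N\}\le\tau \tag{2}$$

for all $g\in\mathcal G$ and all query rules. Define $N^*_{\rm dif}(K,\tau)$ in the same way, requiring (2) only for diffuse queries. Unless stated otherwise, constants $c,C$ depend only on $D,q,s,L,g_\pm,\varrho$.

### 2.3 Challenging issue and the goals of the paper

An error $\zeta$ in total variation changes a failure probability $\beta$ into at most $\beta+\zeta$. This is of little use when $\beta=10^{-9}$. Copying a neighbouring record leaves a bias, and estimators that cancel the bias have negative weights, which cannot be used as probabilities. Reusing records also makes the scenarios dependent. Our goals are

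- to remove both the bias and the dependence;
- to obtain scenario guarantees for reachable sets of (1);
- to determine the amount of data that this requires.

## 3 The proposed algorithm

### 3.1 Requests for unused records

Attach to the records the arrival times $u_1<u_2<\cdots$ of an independent unit-rate Poisson process. Following the soft local time construction [16], maintain a height function $H$ on $[0,1]^d$, initially zero. A *request* $(A,t)$, with region $A$ and duration $t$, returns

$$\{Z_j\in A:\ H(Z_j)<u_j\le H(Z_j)+t\}$$

and replaces $H$ by $H+t\mathbf 1_A$. Only records with $u_j\le\sup H$ need to be read.

**Lemma 1.** Suppose that each request is chosen from the earlier returns and independent randomness. Given this history, $(A,t)$ returns a Poisson process with intensity $tg\mathbf 1_A$.

*Proof.* See Appendix A. ∎

Requests on disjoint regions do not compete for records. The cost is governed by the maximum of $H$, which can be much smaller than the sum of the durations.

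### 3.2 Exact coins from estimates

The next lemma turns biased estimates of a number into a coin with exactly that probability of heads.

**Lemma 2.** Let $\varphi:\mathcal G\to[\omega,1-\omega]$ with $\omega>0$. Suppose that for each $e\in(0,1)$ some estimator has root-mean-square error at most $e$ on $\mathcal G$ and uses finitely many requests of total duration at most $t(e)<\infty$. Then a procedure using finitely many requests returns heads with probability exactly $\varphi(g)$, for every $g\in\mathcal G$.

If $t(e)\le Ae^{-1/\kappa}$ with $0<\kappa<1/2$, its total duration $U$ satisfies $\Pr\{U>u\}\le A'u^{-\kappa}$, where $A'$ depends only on $A,\kappa,\omega$.

*Proof.* See Appendix A. ∎

### 3.3 Resampling-based probabilistic reachable sets

Choose $0<\eta\le1/4$ and $0<\delta<1$. For a query $\xi$, let $W=\xi+[-\eta,\eta]^D$ and define

$$\mu(w)=\frac1{\operatorname{vol}W}\int_Wg(\xi',w)\,d\xi',\qquad a(w)=\frac{g(\xi,w)}{2\mu(w)}. \tag{3}$$

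A disturbance copied from a record with context in $W$ has density proportional to $\mu$. Accepting it with probability $a(w)$ gives the required law.

The coin of Lemma 2 is expensive, so we use it rarely. Most decisions are made by a *fast coin*. This is a procedure with a bounded number of requests and bounded duration whose heads probability $a_0$ satisfies, for all $g,\xi,w$,

$$|a_0-\tfrac12|\le\tfrac18,\qquad |a-a_0|\le\delta/8. \tag{4}$$

Since $W$ is symmetric, $|a-\frac12|\le C\eta^{\min(s,2)}$. A fair coin therefore satisfies (4) when $\eta$ is small. Appendix C constructs a better fast coin for $s>2$. By (4),

$$\varphi:=a_0+\frac{a-a_0}{\delta}\in[\tfrac14,\tfrac34],\qquad (1-\delta)a_0+\delta\varphi=a. \tag{5}$$

**Algorithm 1 (exact resampling at a context $\xi$).** Repeat the following round until it returns an answer. Keep the height function between queries.

1. Make the request $(W\times[0,1]^q,\eta^{-D})$. If it returns nothing, end the round.
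2. Choose a returned record uniformly, and let $w$ be its disturbance.
3. With probability $1-\delta$, flip the fast coin. Otherwise flip the coin of Lemma 2 for $\varphi$ in (5).
4. On heads, return $w$.

Put $\kappa=s/(2s+d)$.

**Theorem 1.** Under Assumption 1 and (4), Algorithm 1 is an exact simulator. For fixed $K$ and fixed algorithm parameters, $\Pr\{T>N\}=O(N^{-\kappa})$, uniformly over $\mathcal G$ and over query rules.

*Proof.* See Appendix B. ∎

Fix the initial state and environment sequence, and generate terminal states $x_k^{(1)},\dots,x_k^{(N_r)}$ with Algorithm 1. Let $\mathbf e(x)$ be a vector of monomials and $\mathcal V(M)=\{x:\mathbf e(x)^\top M\mathbf e(x)\le1\}$. For a fixed $\bar M>0$, the scenario version of the program in [1] is

$$M^*=\arg\min\{\log\det M^{-1}:\ 0\prec M\preceq\bar MI,\ \ x_k^{(i)}\in\mathcal V(M)\text{ for all }i\}. \tag{6}$$

Let $n_\theta$ be the number of free entries of $M$, and take $N_r>n_\theta$. Write $P_k$ for the true law of $x_k$.

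**Corollary 1.** Under the assumptions of Theorem 1, for $0<\alpha<1$,

$$\Pr\{P_k(\mathcal V(M^*))<1-\alpha\}\le\sum_{i=0}^{n_\theta}\binom{N_r}{i}\alpha^i(1-\alpha)^{N_r-i}. \tag{7}$$

Suppose that only $N$ records exist and the method abstains when $T>N$. For every $N$, the probability that it returns a set with coverage below $1-\alpha$ obeys the same bound.

Also, let $S$ be a fixed score for which $S(x_k)$ has no atoms, and let $S_{(j)}$ be the $j$-th smallest scenario score. Without abstention, the coverage $P_k\{S\le S_{(j)}\}$ has exactly the law $\mathrm{Beta}(j,N_r+1-j)$.

*Proof.* See Appendix B. ∎

**Remark 1.** Exactness alone needs less than Assumption 1. Let $w$ range over $\mathbb R^q$. Suppose that the admissible densities share a known modulus of continuity and lie between known positive continuous functions $g_-(w)$ and $g_+(w)$, with $g_+$ integrable. Propose $w$ with density proportional to $g_+$ and accept it with probability $g(\xi,w)/(2g_+(w))$. Histograms estimate this number uniformly over the class. The first part of Lemma 2, whose proof applies to any class of densities, then supplies the coin.

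### 3.4 Data requirement

For $s\le2$, put $\gamma=D/s$, $\sigma=1$ and $\nu=1$. For $s>2$, put

$$\gamma=\frac{D(d+2)}{s(D+2)+2q},\qquad \sigma=\frac{2(s+d)}{s(D+2)+2q},\qquad \nu=D+1. \tag{8}$$

**Theorem 2.** Let Assumption 1 hold, and let $D\ge2$ if $s>2$. There are $\tau_0,c,C>0$ such that, for $K\ge1$ and $0<\tau\le\tau_0$,

$$c\,(K+N_0)\ \le\ N^*(K,\tau)\ \le\ C\big(K+N_0\log^{\nu}(K/\tau)\big) \tag{9}$$

in each of the following cases.

(a) *Diffuse queries:* $N^*=N^*_{\rm dif}$ and $N_0=(K/\tau)^\gamma$.

(b) *Arbitrary queries:* $N^*=N^*_{\rm arb}$ and $N_0=K^\sigma(K/\tau)^\gamma$, provided that $\tau\le\tau_0K^{1-s/q}$. This condition is automatic when $s\le q$.

*Proof.* See Appendices C and D. ∎

For $D\ge2$, the exponent $\gamma$ decreases with $s$ and equals one at

$$s^*=D+q\,\frac{D-2}{D+2}. \tag{10}$$

For fixed $\tau\le\tau_0$, it follows that $N^*_{\rm dif}$ has order $K$ if $s>s^*$. If $s<s^*$, it grows like a higher power of $K$.

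The change at $s=2$ has a simple cause. Copying from a window of width $h$ leaves a bias of order $h^2$, however smooth $g$ is. Cancelling it at resolution $b$ leaves a bias $h^2b^{s-2}$ and takes signed weights of total size $(h/b)^2$. These weights can act through the acceptance probability whenever a second record falls in the candidate's cell. That happens with probability about $Nb^d$. Thus $Nb^d\approx(h/b)^2$ suffices, even if most cells are empty. The lower bound shows that this balance is optimal.

**Remark 2.** Consider any method that uses $N$ records and may abstain. It preserves every guarantee for true scenarios exactly when no event about its output has a larger probability than under the true law. The lower bounds use only this property. They therefore apply to every such method that abstains with probability at most $\tau$. In case (b), they already hold for $K$ draws at one known context.

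**Remark 3.** Exactness has a price. For $s\le2$, copying alone has Kullback–Leibler divergence $O(\eta^{2s})$ per answer. By the chain rule and Pinsker's inequality, a fixed total variation error then costs $O(K^{1+D/(2s)})$ records. For arbitrary queries and $s\le\min(2,q)$, exactness requires order $K^{1+D/s}$.

### 3.5 Limits of exactness

**Theorem 3.** Consider a single query at a fixed context in $\Xi_0$.

(a) For every exact simulator on $\mathcal G$ and every $\kappa'>\kappa$, we have $\mathbb E\,T^{\kappa'}=\infty$ when $g\equiv1$.

(b) Let $\mathcal G'$ consist of the infinitely differentiable densities between $g_-$ and $g_+$ that obey the derivative and Hölder bounds of $\mathcal G$ in $\xi$ only. No simulator is exact on $\mathcal G'$.

*Proof.* See Appendix E. ∎

Part (a) shows that the tail exponent in Theorem 1 is optimal. Every exact simulator has infinite worst-case expected consumption, which is why (2) measures the cost by a quantile.

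## 4 Example

### 4.1 Description

Take $\xi_k=x_k$ and $D=q=4$, the dimensions of the quadrotor example in [1]. We borrow only these dimensions and assume $g\in\mathcal G$. Fix $\tau\le\tau_0$, and request $N_r$ trajectories of length $k$, so that $K=kN_r$.

### 4.2 Results and discussions

The table gives the exponent of $K$ in the data requirement, omitting logarithms. The last entry for arbitrary queries follows from the case $s=4$.

| Smoothness $s$ | Diffuse queries | Arbitrary queries | Tail exponent $\kappa$ |
|---|---|---|---|
| 1 | 4 | 5 | 1/10 |
| 2 | 2 | 3 | 1/6 |
| 3 | 20/13 | 31/13 | 3/14 |
| 4 | 5/4 | 2 | 1/4 |
| 6 | 1 | at most 2 | 3/10 |

The threshold (10) is $s^*=16/3$. The right side of (7) is at most $\beta$ for some $N_r=O((n_\theta+\log(1/\beta))/\alpha)$. Hence, for $s>16/3$ and bounded initial and transition densities,

$$N=O\!\left(\frac{k\,(n_\theta+\log(1/\beta))}{\alpha}\right)$$

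records suffice for the method to finish with probability at least $1-\tau$. The probability of a false certificate is at most $\beta$. Up to a constant factor, this is the number of transitions that the scenario approach would collect on the true system. The constants have not been optimized, and we make no claim about numerical performance.

## 5 Conclusions

Under known positivity and smoothness bounds, one-step records can be converted into exact trajectories of a system with contextual uncertainty. Scenario theory then applies without a model-error term. The cost of the conversion is determined up to logarithms in the regimes of Theorem 2.

The logarithmic factors remain open. So do the case $D=1$ with $s>2$, and the sharp order for arbitrary queries when $s>q$ and $\tau$ is fixed.

## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** We show by induction that the unreturned points $(u_j-H(Z_j),Z_j)$ form a Poisson process with intensity $du\,g(z)\,dz$, independent of the history. Initially this is the marking theorem.

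Given the history, the next request is deterministic. It returns the restriction of the process to $(0,t]\times A$, which has the stated law and is independent of the remaining points. Updating $H$ shifts the remaining points over $A$ down by $t$. This restores the original intensity. ∎

**Lemma 2.** Fix an integer $R\ge2$ and put $e_j=\omega R^{-j}/8$. Let $F_j$ be an estimator with $\|F_j-\varphi\|_2\le e_j$, clipped to $[\omega,1-\omega]$. Independent copies of any statistic are available by Lemma 1.

Set $X_0=F_1-F_0$. Given the definition of $X_j$, let $\bar X_j$ be the mean of $4R^2$ independent copies, and define

$$Y_j=\operatorname{clip}_{[-4e_j,4e_j]}(\bar X_j),\qquad X_{j+1}=\bar X_j-Y_j+F_{j+2}-F_{j+1}.$$

Thus the part removed by clipping is passed to the next level.

We claim that $\|X_j\|_2\le4e_j$. This holds for $j=0$. If it holds for $j$, then $\mathbb EX_j$ lies in the clipping interval, so $|\bar X_j-Y_j|\le|\bar X_j-\mathbb EX_j|$. Hence

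$$\|X_{j+1}\|_2\le\frac{4e_j}{2R}+2e_{j+1}=4e_{j+1}.$$

Taking expectations in the recursion gives $\sum_{j<J}\mathbb EY_j+\mathbb EX_J=\mathbb EF_{J+1}-\mathbb EF_0$. Letting $J\to\infty$,

$$\varphi=\mathbb EF_0+\sum_{j\ge0}\mathbb EY_j.$$

The numbers $\pi_j=4e_j/\omega$ sum to at most one. With probability $\pi_j$, compute $F_0$ and $Y_j$ and return heads with probability $F_0+Y_j/\pi_j\in[0,1]$. With the remaining probability, return heads with probability $F_0$. The total probability of heads is $\varphi$.

For the tail bound, choose $R$ with $R^{1/\kappa}\ge8R^2$, which is possible because $\kappa<1/2$. The duration $t_j$ needed for $X_j$ satisfies $t_{j+1}\le4R^2t_j+2Ae_{j+2}^{-1/\kappa}$. Thus level $j$ has duration $O(R^{j/\kappa})$. It is selected with probability $O(R^{-j})$, which gives the bound. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

We first record standard facts about polynomial projections. Let $Q\subset[0,1]^d$ be a cube of side $r$, and let $\Pi_Q$ be the $L^2(Q)$ projection onto polynomials of degree at most $s_0$. Scaling to the unit cube gives

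$$\|\nabla^j\Pi_Q\psi\|_{L^\infty(Q)}\le Cr^{-d-j}\int_Q|\psi|,\qquad 0\le j\le s_0. \tag{11}$$

Applying this to the Taylor remainder of $g$ gives

$$\|\nabla^j(g-\Pi_Qg)\|_{L^\infty(Q)}\le Cr^{s-j},\qquad 0\le j\le s_0. \tag{12}$$

For $z\in Q$, we can write $\Pi_Qg(z)=\int_Q\mathsf k\,g$ with $|\mathsf k|\le Cr^{-d}$. The sum $t^{-1}\sum\mathsf k(Z)$ over a request of duration $t$ estimates $g(z)$ with bias $O(r^s)$ and variance $O(1/(tr^d))$. Choosing $r=t^{-1/(2s+d)}$ gives root-mean-square error $O(t^{-\kappa})$.

One request on the whole cube provides such an estimate at every $z$. Clip the estimates to $[g_-,g_+]$ and substitute them in (3). This estimates $a$ with error $O(t^{-\kappa})$. Repeated flips of the fast coin estimate $a_0$ with error $O(t^{-1/2})$. Therefore Lemma 2 applies to $\varphi$ in (5), uniformly in $\xi$ and $w$.

Condition on the history of all requests and on the current query. By Lemma 1, the rounds are independent and identically distributed. A candidate has density proportional to $\mu(w)$, and by (5) it is accepted with probability $a(w)$. The accepted value therefore has density proportional to $g(\xi,w)$. Since $a\ge1/4$, each round succeeds with probability at least

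$$p_0=(1-e^{-g_-})/4.$$

Thus the answer has conditional law $p(\cdot\mid\xi)$. Induction over the queries proves exactness.

The expected number of rounds is at most $K/p_0$. Given the past, the duration $U$ of a round satisfies $\mathbb E\min(1,U/u)=O(u^{-\kappa})$. Since $\sup H$ is at most the sum of all durations, subadditivity of $\min(1,\cdot)$ gives $\Pr\{\sup H>u\}=O(u^{-\kappa})$. Finally,

$$\Pr\{T>N\}\le\Pr\{\sup H>N/2\}+\Pr\{\mathrm{Poisson}(N/2)>N\}, \tag{13}$$

and the last term is at most $e^{-N/6}$. This proves Theorem 1.

For the corollary we use the main theorem of [3]. It concerns convex scenario programs with $n'$ variables and a linear objective that have, for every finite sample, a unique solution and a feasible set with nonempty interior. With $N_r$ independent scenarios, the violation probability exceeds $\alpha$ with probability at most $\sum_{i<n'}\binom{N_r}{i}\alpha^i(1-\alpha)^{N_r-i}$.

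Small multiples of $I$ are strictly feasible in (6). The objective is strictly convex and has compact sublevel sets on the feasible set. Adding an epigraph variable therefore gives such a program with $n'=n_\theta+1$, which proves (7). Abstention only shrinks the failure event.

Finally, applying the distribution function of $S(x_k)$ to the scenario scores gives independent uniform variables. Their $j$-th order statistic has the stated Beta law. ∎

## Appendix C. Proof of the upper bound in Theorem 2

### C.1 Scales

Put $\varepsilon=\tau/K$ and $\ell=\log(1/\varepsilon)$. Let $\Lambda=1$ in case (a) and $\Lambda=K$ in case (b). Put $\vartheta=\Lambda\varepsilon^{q/s}$. The hypotheses and the identity $\gamma=(d-\sigma q)/s$ give

$$\varepsilon^{q/s}\le\vartheta\le\tau_0^{q/s},\qquad N_0=\vartheta^\sigma\varepsilon^{-d/s}.$$

For $s\le2$, set $h=b=\varepsilon^{1/s}$. For $s>2$, write $\Gamma=s(D+2)+2q$ and set

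$$h=\varepsilon^{1/s}\vartheta^{(s-2)/\Gamma},\qquad b=\varepsilon^{1/s}\vartheta^{-2/\Gamma},\qquad B=N_0^{-1/d}.$$

For every $s$, substitution gives

$$h\le b,\qquad h^2b^{s-2}=\varepsilon,\qquad N_0h^D=\Lambda. \tag{14}$$

Moreover, $\Lambda b^q$ and $N_0b^d$ are positive powers of $\vartheta$. They, and hence $b$, can be made as small as needed by the choice of $\tau_0$.

For $s>2$ we also have

$$N_0b^d=(h/b)^2,\qquad N_0b^{s+d}=\varepsilon,\qquad b\le B\le\sqrt b. \tag{15}$$

For the last inequality, note that $B^2/b=\varepsilon^{1/s}\vartheta^{-(4s+2d)/(d\Gamma)}$. This is at most one because $\vartheta\ge\varepsilon^{q/s}$ and, for $D\ge2$,

$$d\Gamma-q(4s+2d)=s\big(d(D+2)-4q\big)>0.$$

Take $\delta=p_0\varepsilon/4$. With a small constant $c_1$, take $\eta=c_1h$ for $s\le2$ and $\eta=c_1h/\ell$ for $s>2$. For $s\le2$, the fair coin satisfies (4).

### C.2 The fast coin for $s>2$

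Fix $\xi$ and $w$. Let $\mathsf M\psi$ be the average of $\psi(\cdot,w)$ over $W$, and let $\mathsf D\psi=\psi(\xi,w)-\mathsf M\psi$. By symmetry, $|\mathsf D\psi|\le C\eta^2\|\nabla^2\psi\|_\infty$. With $\mu=\mathsf Mg$ and $\Delta=\mathsf Dg$,

$$a=\tfrac12(1+\Delta/\mu),\qquad |\Delta|\le C\eta^2.$$

*Linear estimates.* For $r\in\{b,B\}$, choose a cube $Q_r\subset[0,1]^d$ of side $r$ that contains $W\times\{w\}$. By (11), the functionals $\mathsf M\Pi_{Q_r}$ and $\mathsf D\Pi_{Q_r}$ have kernels bounded by $Cr^{-d}$ and $C\eta^2r^{-d-2}$.

Estimate each as in Appendix B, from a request $(Q_r,t)$ with $t=C_1\ell N_0$ and $C_1$ large. Replace the estimate by zero if more than $8g_+C_1\ell$ records are returned. The resulting statistics satisfy

$$|\hat\mu_r|\le\frac C{N_0r^d},\qquad |\hat\Delta_r|\le\frac{C\eta^2}{N_0r^{d+2}}. \tag{16}$$

The number of returned records is Poisson with mean at most $g_+C_1\ell$. By its tail bound, the replacement changes each expectation by at most $\varepsilon$ times the corresponding bound in (16). For $r\ge b$, (15) gives $\varepsilon/(N_0r^d)\le r^s$. Together with (12), this yields

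$$|\mathbb E\hat\mu_r-\mu|\le Cr^s,\qquad |\mathbb E\hat\Delta_r-\Delta|\le C\eta^2r^{s-2}. \tag{17}$$

*The reciprocal of $\mu$.* Clip $\hat\mu_B$ to $[g_-/2,2g_+]$ and call the result $\tilde\mu$. The underlying Poisson sum has summands and variance bounded by $C/(C_1\ell)$. By Bernstein's inequality, clipping occurs with probability $O(\varepsilon)$. Since $\varepsilon\le B^s$, we get $|\mathbb E\tilde\mu-\mu|\le CB^s$.

From independent copies $\tilde\mu_i$, form

$$\hat v=\frac1{2g_+}\sum_{j=0}^{J-1}\prod_{i=1}^j\Big(1-\frac{\tilde\mu_i}{2g_+}\Big),\qquad J=\lceil4g_+\ell/g_-\rceil.$$

Then $0\le\hat v\le2/g_-$. Summing the geometric series shows that $v=\mathbb E\hat v$ satisfies $|1-v\,\mathbb E\tilde\mu|\le\varepsilon$. Hence $\zeta=1-\mu v$ satisfies $|\zeta|\le CB^s$.

*The correction.* Using independent requests for every factor, put

$$\hat c=\hat v_1\hat\Delta_b+\hat v_2\hat\Delta_B(1-\hat v_3\hat\mu_b).$$

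Write $\Delta_r=\mathbb E\hat\Delta_r$ and $\mu_b=\mathbb E\hat\mu_b$. The identity $1/\mu=v(1+\zeta)+\zeta^2/\mu$ gives

$$\frac\Delta\mu-\mathbb E\hat c=v(\Delta-\Delta_b)+v\zeta(\Delta-\Delta_B)+v^2\Delta_B(\mu_b-\mu)+\frac{\Delta\zeta^2}\mu.$$

By (17) and $B^2\le b$, its absolute value is at most

$$C\eta^2\big(b^{s-2}+B^{2s-2}+b^s+B^{2s}\big)\le C\eta^2b^{s-2}\le Cc_1^2\varepsilon.$$

By (15) and (16), $|\hat c|\le C(\eta/h)^2\le1/(4\ell^2)$ when $c_1$ is small.

The fast coin is defined as follows. With probability $\ell^{-2}$, compute $\hat c$ and return heads with probability $(1+\ell^2\hat c)/2$. Otherwise flip a fair coin. Then $a_0=(1+\mathbb E\hat c)/2$, and (4) holds for small $c_1$. Computing $\hat c$ uses total duration at most $C\ell^2N_0$, on cubes of side at most $B$ that contain $(\xi,w)$.

### C.3 The height function

The probability of ever using the coin of Lemma 2 is at most $\delta K/p_0=\tau/4$. It remains to bound the height due to the other requests. Put $\iota=D$ in case (a) and $\iota=0$ in case (b).

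We need a counting bound. Suppose that a round can have a certain property only if its query lies in a set $A$, and then has it with probability at most $p'$. Let $X_i$ count such rounds for query $i$. Let $\mathcal F_i$ be the history through that query. Fix $\lambda>0$ with $e^\lambda(1-p_0)<1$. Summing over the first round with the property, and using the geometric tail of the number of rounds, gives

$$\mathbb E[e^{\lambda X_i}-1\mid\mathcal F_{i-1},\xi_i]\le C\mathbf 1_A(\xi_i)\sum_{j\ge1}(1-p_0)^{j-1}p'e^{\lambda j}\le Cp'\mathbf 1_A(\xi_i).$$

By Appendix B, the law of $\xi_i$ given $\mathcal F_{i-2}$ is its true conditional law given the first $i-2$ pairs. If $A$ has diameter $O(r)$, it follows in both cases that

$$\mathbb E[e^{\lambda X_i}\mid\mathcal F_{i-2}]\le\exp(Cp'r^\iota).$$

Apply Markov's inequality to the even and odd indices separately. For $y>0$, with probability at least $1-2e^{-y}$,

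$$\sum_iX_i\le C(Kp'r^\iota+y). \tag{18}$$

Partition the context cube into cells of side comparable to $\eta$. Apply (18), with $p'=1$, to the rounds whose window meets a given cell.

For $s>2$, also partition $[0,1]^d$ into cells of side comparable to $B$. Apply (18) to the rounds that compute $\hat c$ on a region meeting a given cell. The candidate has density at most $g_+/g_-$, so here $p'\le C\ell^{-2}B^q$.

The number of cells is polynomial in $1/\varepsilon$. Take $y=C\ell$ and use a union bound. With probability at least $1-\tau/2$, the coin of Lemma 2 is never used and

$$\sup H\le C\eta^{-D}(K\eta^\iota+\ell)+C\big(N_0KB^{\iota+q}+\ell^3N_0\big),$$

where the second term is absent for $s\le2$.

In case (a), $h^{-D}=N_0$ and $N_0KB^d=K$. In case (b), $Kh^{-D}=N_0$ and $N_0KB^q=KB^{-D}\le N_0$. In both cases, $\sup H\le C(K+\ell^\nu N_0)$. Inequality (13) completes the proof. ∎

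## Appendix D. Proof of the lower bound in Theorem 2

In this appendix and the next, probabilities are taken under $g\equiv1$, and the queries do not depend on the answers. Write $z_i=(\xi_i,w_i)$ and $Y=(z_i)_{i\le K}$. For an admissible density $g$, define the likelihood ratios of the records and of the answers:

$$\mathcal L_g=\prod_{j\le T}g(Z_j),\qquad \mathcal R_g=\prod_{i\le K}\frac{g(\xi_i,w_i)}{\int g(\xi_i,w)\,dw}.$$

Exactness allows the alternative density to be chosen after the answers are seen.

**Lemma 3.** Let $Y\mapsto g_Y$ be a measurable map with countably many values in the class on which the simulator is exact. For every $N\le\infty$,

$$\mathbb E\big[\mathbf 1\{T\le N\}\,\mathcal L_{g_Y}/\mathcal R_{g_Y}\big]\le1. \tag{19}$$

*Proof.* Let $Q_g$ be the true law of $Y$ under $g$, so that $dQ_g/dQ_1=\mathcal R_g$. Fix $g$ and change measure on each event $\{T=j\}$. Exactness then gives

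$$\mathbb E\Big[\mathbf 1\{T\le N,\,g_Y=g\}\frac{\mathcal L_g}{\mathcal R_g}\Big]=\mathbb E_g\Big[\frac{\mathbf 1\{T\le N,\,g_Y=g\}}{\mathcal R_g}\Big]\le Q_1\{g_Y=g\}.$$

Sum over $g$. ∎

The alternatives below have the form

$$g_Y=\frac{1+\Phi}{1+\int\Phi},$$

where $\Phi$ is a sum of smooth bumps centred at some of the $z_i$, restricted to the unit cube. Inequality (19) extends to them by rounding the centres to finer and finer grids and applying Fatou's lemma. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that is supported in the Euclidean unit ball and equals one on the ball of radius $1/2$.

Suppose that (2) holds. In case (a), take independent uniform queries on $\Xi_0$. In case (b), take all queries equal. The answers are independent and uniform. We use the scales of Appendix C.1.

**The case $K>N_0$.** Here $K\ge\tau_0^{-\gamma}$ is large. Take the fixed alternative $g=1+c\cos(2\pi w^1)$, where $w^1$ is the first coordinate of $w$ and $c\le1/2$ is small. On $\{T\le N\}$ we have $\mathcal L_g\ge2^{-N}$.

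Since $\int\log g<0$, the law of large numbers gives $\mathcal R_g\le e^{-c'K}$ with probability at least $3/4$. For $\tau\le1/2$, (19) yields $2^{-N}e^{c'K}\le4$. Hence $N\ge c''K$.

**The case $K\le N_0$.** Put $h'=\lambda h$ and $b'=\lambda b$, where $\lambda$ is a new constant. For $u=(u_\xi,u_w)$, define

$$\phi(u)=c_2\,b'^{\,s-2}\big(|u_\xi|^2-h'^2\big)\chi(u/b').$$

Let $I$ be the set of indices $i$ such that $|z_i-z_j|>3b'$ for all $j\ne i$, and put $\Phi(z)=\sum_{i\in I}\phi(z-z_i)$.

Since $h'\le b'$, we have $\phi(u)=c_2b'^s\psi(u/b')$, where the derivatives of $\psi$ of each order are uniformly bounded. The bumps have disjoint supports. Thus $g_Y\in\mathcal G$ when $c_2$ is a small constant and $b'\le1$.

Fix such a $c_2$, define $\lambda$ by $c_2\lambda^s=9$, and then take $\tau_0$ small. Put $\varepsilon'=9\varepsilon$. By (14),

$$\phi(0)=-\varepsilon',\qquad \phi\ge-\varepsilon',\qquad \phi(u)\ge0\ \text{ if }|u_\xi|\ge h'.$$

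So $\Phi(z_i)=-\varepsilon'$ for $i\in I$, and $\Phi(z_i)=0$ for the other indices. We use $\log(1+x)\le x$, and $\log(1+x)\ge2x$ for $-1/2\le x\le0$. On $\{T\le N\}$, these give

$$\log(\mathcal L_{g_Y}/\mathcal R_{g_Y})\ge\varepsilon'|I|-X_1-X_2-X_3,$$

where

$$\begin{aligned}
X_1&=2\varepsilon'\,\#\{j\le N:\ |\xi^{(j)}-\xi_i|\le h'\text{ for some }i\},\\
X_2&=N\max\big(0,\textstyle\int\Phi\big),\\
X_3&=2\varepsilon'(2b')^q\,\#\{(i,j):\ |\xi_i-\xi_j|\le h'\}.
\end{aligned}$$

The term $X_1$ accounts for records at which $\Phi<0$. The term $X_2$ accounts for the normalization of $g_Y$, and $X_3$ for the normalization of its conditional densities.

We bound these terms using (14), (15) and $K\le N_0$.

- The expected count in $X_1$ is at most $CNKh^D$ in case (a) and $CNh^D$ in case (b). Hence $\mathbb EX_1\le CK\varepsilon N/N_0$.
- If $s\le2$, then $h'=b'$ and $\Phi\le0$, so $X_2=0$. If $s>2$, then $X_2\le CNKb^{s+d}=CK\varepsilon N/N_0$.
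- The expected count in $X_3$ is at most $CK\Lambda$. Hence $\mathbb EX_3\le CK\varepsilon\Lambda b^q$.
- The probability that $i\notin I$ is at most $CN_0b^d$ in case (a) and $C\Lambda b^q$ in case (b).

Suppose that $N\le cN_0$ with $c$ small. For small $\tau_0$, we then have $\mathbb E|I|\ge3K/4$ and $\mathbb E(X_1+X_2+X_3)\le K\varepsilon'/8$. Using $e^x\ge1+x$ in (19) gives

$$1\ \ge\ 1-\tau+\varepsilon'\big(\mathbb E|I|-K\tau\big)-\frac{K\varepsilon'}8\ \ge\ 1-\tau+\frac{K\varepsilon'}8\ =\ 1+\frac\tau8.$$

This is a contradiction, so $N>cN_0$. The two cases prove the lower bound in (9).

For the abstaining methods of Remark 2, the law of the returned output is dominated by $Q_g$, which is all that Lemma 3 uses. Under $g\equiv1$, fill in the output on abstention so that its full law is $Q_1$. The same argument then applies. ∎

## Appendix E. Proof of Theorem 3

Let $\xi_1$ be the query and $w_1$ the answer. Here $b$, $h$ and $\varepsilon$ are free parameters.

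**(a)** Suppose that $\mathbb E\,T^{\kappa'}<\infty$. We may assume $\kappa<\kappa'<1/2$. Let $b$ be small and $\varepsilon=cb^s$. Round $w_1$ to a point $\hat w$ within distance $b/2$, taken from a fixed grid with $O(b^{-q})$ points. Put

$$\Phi(z)=-\varepsilon\chi\big((z-(\xi_1,\hat w))/b\big).$$

Then $g_Y\in\mathcal G$, and $\mathcal R_{g_Y}\le(1-\varepsilon)/(1-C\varepsilon b^q)\le1-\varepsilon/2$. Lemma 3 gives $\mathbb E\mathcal L_{g_Y}\le1-\varepsilon/2$.

Define $V=\min\{1,\max(0,-\log\mathcal L_{g_Y})\}$. Since $V\ge1-\mathcal L_{g_Y}$,

$$\mathbb EV\ge\varepsilon/2. \tag{20}$$

Put $n_0=b^{-D/2}$. On $\{T\le n_0\}$, the variable $V$ is at most $2\varepsilon$ times the number of the first $n_0$ records with context within $b$ of $\xi_1$. This event therefore contributes at most $C\varepsilon b^{D/2}$ to $\mathbb EV$.

Put $v=\varepsilon^2b^d$ and $\ell=\log(1/b)$. For the alternative $g$ attached to a fixed grid point, the variables $\log g(Z_j)$ are bounded by $C\varepsilon$. Their variance and the absolute value of their mean are at most $Cv$. By Bernstein's inequality and a union bound, with probability at least $1-\varepsilon^2$,

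$$\Big|\sum_{j\le n}\log g(Z_j)\Big|\le C\ell\big(\varepsilon+\sqrt{nv}\big)$$

for all grid points and all $n\le1/v$. On this event, $V\le C\ell\varepsilon+C\ell(Tv)^{\kappa'}$. This bound also holds when $T>1/v$, because $V\le1$. Therefore

$$\mathbb EV\le\varepsilon^2+C\varepsilon b^{D/2}+C\ell\varepsilon\Pr\{T>n_0\}+C\ell v^{\kappa'}\mathbb E\,T^{\kappa'}.$$

By Markov's inequality, $\Pr\{T>n_0\}=O(b^{D\kappa'/2})$. Also $v^{\kappa'}=O(b^{(2s+d)\kappa'})$, and $(2s+d)\kappa'>s$. Thus $\mathbb EV=o(\varepsilon)$ as $b\to0$, which contradicts (20).

**(b)** Suppose that a simulator is exact on $\mathcal G'$. Fix a small $h$ and put $\varepsilon=ch^s$. For every $b>0$, the bump

$$\Phi(\xi,w)=-\varepsilon\chi\Big(\frac{\xi-\xi_1}h,\frac{w-w_1}b\Big)$$

gives a density $g_Y\in\mathcal G'$. Let $F_h$ be the event that some record read has context within $h$ of $\xi_1$.

Let $b\to0$. Then $\mathcal R_{g_Y}\to1-\varepsilon$. The recorded disturbances are almost surely distinct, so at most one of them equals $w_1$. Since $T<\infty$, it follows that $\liminf\mathcal L_{g_Y}\ge1-\varepsilon\mathbf 1_{F_h}$.

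By (19) and Fatou's lemma, $1-\varepsilon\Pr(F_h)\le1-\varepsilon$. Thus $\Pr(F_h)=1$ for every small $h$. However, only finitely many records are read, and almost surely none has context $\xi_1$. Hence $\Pr(F_h)\to0$ as $h\to0$, a contradiction. ∎
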